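# A Short Proof of Strict Triviality for Acyclic and Supermodular Max-Sum Problems

Claude

*Autonomous unpublished manuscript*

### Abstract

A max-sum problem asks for a labeling of a graph that maximizes a sum of unary and pairwise quality functions. It is strictly trivial if one labeling supplies the only maximizer of every summand. Franc and Savchynskyy (2008) proved that an acyclic or supermodular problem with a unique solution has a strictly trivial equivalent. We give a short proof from the definitions. The pairwise terms are detached from their variables one end at a time, and an explicit potential keeps the maximizer unique at each step. When no two terms share a variable, the problem is strictly trivial. One construction serves both classes. It uses neither linear programming duality nor the tightness of the linear programming relaxation, which it yields as a by-product.

**Keywords:** max-sum problem, equivalent transformation, supermodularity, strictly trivial equivalent

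## 1. Introduction

Consider a finite undirected graph $(\mathcal T,\mathcal E)$, whose vertices are called *objects*, and a set of *labels* $\mathcal Y=\{1,\dots,K\}$. A *max-sum problem* $P$ is given by *quality functions* $q_t\colon\mathcal Y\to\mathbb R$ for $t\in\mathcal T$ and $g_{tt'}\colon\mathcal Y^2\to\mathbb R$ for $\{t,t'\}\in\mathcal E$, where $g_{tt'}(y,y')=g_{t't}(y',y)$. Its *solutions* are the labelings $\mathbf y\in\mathcal Y^{\mathcal T}$ that maximize

$$F(\mathbf y)=\sum_{t\in\mathcal T}q_t(y_t)+\sum_{\{t,t'\}\in\mathcal E}g_{tt'}(y_t,y_{t'}).\tag{1}$$

In a max-sum classifier, $q_t$ also depends on an observation $x_t$. The observations are fixed here, so we omit them.

Franc and Savchynskyy (2008) showed that polynomially many linear constraints suffice for learning such a classifier, if the training instances are required to have strictly trivial equivalents. Their main structural result, Theorem 3 of that paper, says that every acyclic or supermodular instance with a unique solution meets this requirement. The subject of this article is a simpler proof of that theorem.

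### 1.1 Existing Approaches to Proving the Theorem

The *original proof* starts from the theorem that acyclic and supermodular problems have a trivial, not necessarily strictly trivial, equivalent. In other words, their linear programming (LP) relaxation is tight (Schlesinger, 1976; Schlesinger and Flach, 2000; see also Werner, 2007; Savchynskyy, 2019). Two lemmas, one for each class, then show that a failure of strictness produces a locally inconsistent node or edge. Two perturbation procedures remove these one by one.

A second route goes through the *primal relaxation*. One rounds a fractional solution to a random labeling, by sampling along the tree in the acyclic case and by a common random threshold in the supermodular case (cf. Wainwright et al., 2005; Bach, 2019). This shows that the relaxation has a unique optimum. Strict complementary slackness (Goldman and Tucker, 1956) then supplies the required dual solution; see Sontag et al. (2011) for this kind of argument. The route is short to describe, but it needs two rounding constructions and an existence theorem from LP duality.

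The ingredients of our proof have their own history. Duplicating variables is the basis of dual decomposition. The closest construction we know is the *relax and compensate* scheme of Choi and Darwiche (2009, 2015). For two labels, formula (5) below is the logarithmic form of the update in Theorem 5 of their 2015 paper, where it drives a fixed-point iteration for approximate inference. The fact that partial maximization preserves supermodularity is due to Topkis (1978). Our Lemma 1 writes down a dual solution of an assignment problem with a Monge matrix. Martínez de Albéniz and Rafels (2012) describe all such solutions in terms of the three central diagonals of the matrix. Every fact we use is proved below.

### 1.2 Contributions

- We prove the theorem of Franc and Savchynskyy in full by one finite induction. Each potential is set once, by a closed formula. No duality or separation theorem, network flow, rounding or small perturbation is involved.
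- We treat both classes through one property: after a variable is duplicated, the optimal value is a supermodular function of the two copies. An averaging inequality for such functions preserves the optimal value and its uniqueness together, so strictness needs no separate stage. We have not seen the ingredients above combined in this way.

### 1.3 Structure of the Article

Section 2 gives the definitions and states the theorem. Section 3 contains the whole proof, and Section 4 concludes. Appendix A derives a by-product which the main proof does not use.

## 2. Classes of Max-Sum Problems

### 2.1 Supermodular Problems

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A function $h\colon\mathcal Y^n\to\mathbb R$ is *supermodular* if

$$h(\mathbf u)+h(\mathbf v)\le h(\mathbf u\vee\mathbf v)+h(\mathbf u\wedge\mathbf v),\qquad \mathbf u,\mathbf v\in\mathcal Y^n.\tag{2}$$

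Comparable $\mathbf u,\mathbf v$ always give equality. Hence every function of one variable is supermodular, and for $n=2$ condition (2) is the one used by Franc and Savchynskyy. Adding the inequalities shows that a sum of supermodular functions, each depending on some of the variables, is supermodular. The problem $P$ is *supermodular* if all $g_{tt'}$ are.

### 2.2 Problems with a Strictly Trivial Equivalent

Two problems on the same graph and labels are *equivalent* if they have the same function $F$. Let $\mathcal A=\{(t,t')\mid\{t,t'\}\in\mathcal E\}$. We regard $(t,t')$ as the *end* of the pair $\{t,t'\}$ at $t$. Given *potentials* $\varphi_{tt'}\colon\mathcal Y\to\mathbb R$, one for each end, let $P^\varphi$ be the problem with quality functions

$$g^\varphi_{tt'}(y,y')=g_{tt'}(y,y')+\varphi_{tt'}(y)+\varphi_{t't}(y'),\qquad q^\varphi_t(y)=q_t(y)-\sum_{t':(t,t')\in\mathcal A}\varphi_{tt'}(y).\tag{3}$$

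The potentials cancel in (1), so $P^\varphi$ is equivalent to $P$.

**Definition 1** *A problem is* trivial *if there is a labeling $\mathbf y^*$ such that $y_t^*$ maximizes $q_t$ for all $t\in\mathcal T$, and $(y^*_t,y^*_{t'})$ maximizes $g_{tt'}$ for all $\{t,t'\}\in\mathcal E$. It is* strictly trivial *if, in addition, all these maximizers are unique.*

**Theorem 1** (Franc and Savchynskyy, 2008, Theorem 3) *Suppose that $P$ has exactly one solution $\mathbf y^*$, and that $(\mathcal T,\mathcal E)$ is acyclic or $P$ is supermodular. Then $P^\varphi$ is strictly trivial for some potentials $\varphi$.*

## 3. Algorithm for Constructing a Strictly Trivial Equivalent

For a set $S\subseteq\mathcal A$ of *detached* ends, define

$$F_S^\varphi=\sum_{t\in\mathcal T}q^\varphi_t(y_t)+\sum_{\{t,t'\}\in\mathcal E}g^\varphi_{tt'}(z_{tt'},z_{t't}).\tag{4}$$

Here $z_{tt'}$ is a new variable with values in $\mathcal Y$ if $(t,t')\in S$, and it stands for $y_t$ otherwise. Thus $F^\varphi_\emptyset=F$, while no two terms of $F^\varphi_{\mathcal A}$ share a variable. We pass from the first function to the second as follows.

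---

**Algorithm 1** Detaching the ends

Start with $S:=\emptyset$ and $\varphi:=0$. For each $(t,t')\in\mathcal A$, in any order, do:

1. Add $(t,t')$ to $S$. Write $F_S^\varphi$ as $G(a,b,\mathbf w)$, where $a=z_{tt'}$, $b=y_t$, and $\mathbf w$ lists the other variables. Put $H(a,b):=\max_{\mathbf w}G(a,b,\mathbf w)$.
2. Replace $\varphi_{tt'}$, which is still zero, by the function $\psi$ given by

$$\psi(1)=0,\qquad\psi(k+1)=\psi(k)+\tfrac12\big[H(k,k+1)-H(k+1,k)\big],\quad 1\le k<K.\tag{5}$$

---

The analysis rests on two lemmas.

**Lemma 1** *If $H\colon\mathcal Y^2\to\mathbb R$ is supermodular and $\psi$ is given by (5), then*

$$H(a,b)+\psi(a)-\psi(b)\le\tfrac12\big[H(a,a)+H(b,b)\big],\qquad a,b\in\mathcal Y.\tag{6}$$

**Proof** Let $D(a,b)$ be the left side minus the right side. It vanishes for $a=b$. It is supermodular, because it differs from $H$ by functions of one variable.

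By (5), the numbers $D(k,k+1)$ and $D(k+1,k)$ are equal. By (2), their sum is at most $D(k,k)+D(k+1,k+1)=0$. So $D(a,b)\le0$ whenever $|a-b|\le1$.

If $c$ lies strictly between $a$ and $b$, then (2) applied to $(a,b)$ and $(c,c)$ gives $D(a,b)\le D(a,c)+D(c,b)$. Induction on $|a-b|$ yields $D\le0$. ■

**Lemma 2** *If $(\mathcal T,\mathcal E)$ is acyclic or $P$ is supermodular, then every function $H$ formed in Step 1 is supermodular.*

**Proof** Suppose that the graph is acyclic. Let $C$ be the component of $t$ after $\{t,t'\}$ is deleted, so that $t'\notin C$. The only pair leaving $C$ is $\{t,t'\}$, and its end at $t$ is detached. Hence the terms of (4) belonging to objects and pairs inside $C$ share no variable with the remaining terms. The variable $b$ occurs in the first group and $a$ in the second. Maximizing the groups separately gives $H(a,b)=H_1(a)+H_2(b)$, which is supermodular.

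Suppose that $P$ is supermodular. By (3), all terms of (4) are supermodular, and so is $G$. For $\mathbf u,\mathbf v\in\mathcal Y^2$, choose $\mathbf w,\mathbf w'$ with $H(\mathbf u)=G(\mathbf u,\mathbf w)$ and $H(\mathbf v)=G(\mathbf v,\mathbf w')$. Then

$$H(\mathbf u)+H(\mathbf v)\le G(\mathbf u\vee\mathbf v,\mathbf w\vee\mathbf w')+G(\mathbf u\wedge\mathbf v,\mathbf w\wedge\mathbf w')\le H(\mathbf u\vee\mathbf v)+H(\mathbf u\wedge\mathbf v).\qquad■$$

**Proof of Theorem 1** We show that Algorithm 1 maintains the following property:

> The only maximizer of $F^\varphi_S$ is given by $y_s=y^*_s$ for $s\in\mathcal T$ and $z_{ss'}=y_s^*$ for $(s,s')\in S$.

At the start, this is the hypothesis of the theorem. Assume it holds before the end $(t,t')$ is processed. The function $F_S^\varphi$ at that moment is $G(b,b,\mathbf w)$. Denote its maximum by $M$ and its unique maximizer by $(y_t^*,\mathbf w^*)$. Then $H(c,c)\le M$ for all $c$, with equality only for $c=y_t^*$.

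By (3), Step 2 turns $G$ into

$$G'(a,b,\mathbf w)=G(a,b,\mathbf w)+\psi(a)-\psi(b).$$

Lemmas 1 and 2 give

$$G'(a,b,\mathbf w)\le\tfrac12\big[H(a,a)+H(b,b)\big]\le M.\tag{7}$$

The last inequality is strict unless $a=b=y_t^*$. In that case $G'=G$, and the value $M$ is attained exactly when $\mathbf w=\mathbf w^*$. So $(y_t^*,y_t^*,\mathbf w^*)$ is the only maximizer of $G'$, and the property is maintained.

When the algorithm ends, $S=\mathcal A$ and the terms of (4) have disjoint sets of variables. The set of maximizers of such a sum is the product of the sets of maximizers of its terms. Therefore $y_t^*$ is the only maximizer of $q_t^\varphi$, and $(y_t^*,y_{t'}^*)$ is the only maximizer of $g^\varphi_{tt'}$. Thus $P^\varphi$ is strictly trivial. ■

The same construction recovers the tightness theorem from which the original proof starts. It also allows the two hypotheses to be mixed.

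**Theorem 2** *Suppose that $g_{tt'}$ is supermodular for every pair $\{t,t'\}$ that lies on a cycle. Then $P$ has a trivial equivalent, which can be chosen strictly trivial if $P$ has exactly one solution.*

The small changes needed are set out in Appendix A.

## 4. Conclusions

We have constructed a strictly trivial equivalent in $2|\mathcal E|$ explicit steps. Acyclicity and supermodularity enter only in Lemma 2. Strictness comes from the average in (6), which reaches the optimal value only if both copies of the variable carry the optimal label. Since evaluating $H$ is itself a max-sum problem, Algorithm 1 serves as an existence proof and is not proposed as a faster solver.

## Appendix A.

**Proof of Theorem 2** Call a pair a *bridge* if it lies on no cycle. Run Algorithm 1, processing both ends of every bridge before all other ends.

For an end of a bridge, the first part of the proof of Lemma 2 applies, since it uses acyclicity only to get $t'\notin C$. At every later step, each bridge term has its own variables and contributes only a constant to $H$. The other terms are supermodular, so the second part of that proof applies to their sum. Thus $H$ is always supermodular. If the solution is unique, the proof of Theorem 1 goes through unchanged.

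Without uniqueness, (7) still holds, and $G'=G$ for $a=b$. Hence each step preserves the maximum of $F_S^\varphi$. At the end, every solution $\mathbf y^*$ satisfies

$$\sum_{t}\max q_t^\varphi+\sum_{\{t,t'\}}\max g^\varphi_{tt'}=F(\mathbf y^*)=\sum_t q^\varphi_t(y_t^*)+\sum_{\{t,t'\}}g^\varphi_{tt'}(y_t^*,y_{t'}^*).$$

Each term on the right must therefore equal its maximum, so $P^\varphi$ is trivial. ■
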